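# On the players who need an anchor: odd walks and Nash equilibrium seeking in monotone and hypomonotone regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy Anchor modifies gradient play by having every player feed its own action back through a high-pass filter. It converges in monotone games and in a class of hypomonotone games. We ask what remains of these guarantees when some players keep to plain gradient play. The answer depends on one number: the length $\ell$ of the shortest odd walk in the interaction graph that begins and ends at unanchored players. Convergence holds in all Lipschitz monotone games if and only if $\ell>1$. The worst-case pseudo-gradient norm is then of order $\max\{t^{-1/2},(\ell t)^{-1/3}\}$. For $L$-Lipschitz, $R$-inverse Lipschitz games, we determine the largest tolerable hypomonotonicity up to universal constants. Both results hold for nonlinear games, uniformly in the dimension and the number of players. Under partial information, one anchored agent suffices.

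## I. Introduction

Gradient play can cycle in monotone games, and many corrections have been proposed. Optimistic gradient play converges at the last-iterate rate $t^{-1/2}$ [2], [3], [4], and a time-varying pull towards the initial point improves this to $t^{-1}$ [5]. Gadjov and Pavel [1] introduced a passivity-based correction, Heavy Anchor. It converges in monotone games, and also in $\mu$-hypomonotone, $R$-inverse Lipschitz games with $\mu R<1$. These guarantees require every player to adopt the correction.

An anchor is a private device, since it filters only its owner's action. It is therefore natural to ask which players can do without one, and what their abstention costs.

For two-player zero-sum games, one-sided corrections are known to work. Examples are the extrapolation steps of [6], [7] and, closest to our setting, the auxiliary variable method of Holding and Lestas [8]; see also [9]. Graph conditions for the stability of partially damped linear oscillator networks are given in [10]. Polynomial decay under indirect damping is well studied for linear evolution equations [11]. In [12], heterogeneous higher-order rules are designed to stabilize a given equilibrium locally. We know of no global rate, or hypomonotonicity margin, for partial adoption in nonlinear $N$-player games.

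*Contributions.* Call a player *free* if it has no anchor. Let $\ell$ be the length of the shortest odd walk between two free players, who may coincide, and let $\kappa=LR$. For a connected interaction graph with at least two players, the orders of magnitude are as follows.

| Placement of anchors | Worst-case pseudo-gradient norm, monotone games | Largest tolerable $\mu R$ |
|---|---|---|
| no free player | $t^{-1/2}$ | $1$, attained in [1] |
| some free player, $\ell=\infty$ | $t^{-1/2}$ | $\kappa^{-1/3}$ |
| $3\le\ell<\infty$ | $\max\{t^{-1/2},(\ell t)^{-1/3}\}$ | $\min\{\kappa^{-1/3},(\ell/\kappa)^{1/2}\}$ |
| $\ell=1$ | no decay | none |

The upper and lower bounds match for every graph and every placement. In particular, a single free player changes the exponent from $1/2$ to $1/3$ exactly when the graph is not bipartite.

Passivity controls only the velocities of the anchored players. To control the others, we treat the integral of the squared speed as a circulation of the vector field and cut it into triangles. We then bound the circulation around any triangle by monotonicity gaps and anchored coordinates alone.

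Sections II and III give the background and the dynamics. Section IV develops the circulation inequality. Sections V and VI treat perfect and partial information. Section VII proves the lower bounds with quadratic games. Section VIII gives examples, and Section IX concludes.

*Notations.* We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\Theta$ for the norm of $L^2[0,\Theta]$. Also $\Delta_\tau y(t)=y(t+\tau)-y(t)$, $\mathfrak j=\sqrt{-1}$ and $1/\infty=0$. The constant $C$ may change from line to line, and is universal unless stated otherwise.

## II. Background

### A. Monotone Operators

A map $F:\mathbb R^n\to\mathbb R^n$ is *$\mu$-hypomonotone* if $\langle F(x)-F(y),x-y\rangle\ge-\mu\|x-y\|^2$ for all $x,y$. It is *monotone* if this holds with $\mu=0$. It is *$R$-inverse Lipschitz* if $\|x-y\|\le R\|F(x)-F(y)\|$ for all $x,y$. A continuous inverse Lipschitz map is a bijection, since its range is closed and, by invariance of domain, open.

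### B. Graph Theory

Let $G$ be an undirected graph without loops. A walk may repeat vertices and edges, and its length is its number of steps. For a vertex set $\mathcal U$, let $\ell\in\{1,3,5,\dots\}\cup\{\infty\}$ be the least odd length of a walk with both ends in $\mathcal U$.

Thus $\ell\ge3$ if and only if the complement of $\mathcal U$ is a vertex cover. For connected $G$ and nonempty $\mathcal U$, we have $\ell=\infty$ if and only if $G$ is bipartite with $\mathcal U$ on one side. A shortest odd walk has no interior vertex in $\mathcal U$, because splitting it there would give a shorter one.

## III. Problem Setup

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$ and has cost $J_i(x)$. The pseudo-gradient is $F=\mathrm{col}(\nabla_{x_i}J_i)$. The players are the vertices of an interaction graph $G$.

**Assumption 1.** Each $J_i$ is $\mathcal C^1$ and convex in $x_i$. The partial gradient $\nabla_{x_i}J_i$ depends only on the actions of $i$ and its neighbours in $G$. The map $F$ is $L$-Lipschitz and $\mu$-hypomonotone, and a Nash equilibrium (NE) exists.

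The NE are then the zeros of $F$. An unrestricted interaction pattern corresponds to the complete graph.

**Assumption 2.** $F$ is $R$-inverse Lipschitz. We set $\kappa=LR\ge1$.

### A. Partially Anchored Dynamics

Split the players into an anchored set $\mathcal A$ and a free set $\mathcal U$, and define $\ell$ from $G$ and $\mathcal U$. For $\alpha,\beta>0$, consider

$$
\begin{aligned}
\dot x_i&=-\nabla_{x_i}J_i(x)-\beta(x_i-r_i),\qquad \dot r_i=\alpha(x_i-r_i), && i\in\mathcal A,\\
\dot x_i&=-\nabla_{x_i}J_i(x), && i\in\mathcal U.
\end{aligned}\tag{PA}
$$

Let $w=(x,\sqrt{\beta/\alpha}\,r)$. For any action or state vector $v$, let $v_{\mathcal A}$ be its subvector of anchored *action* coordinates. Put $d=x_{\mathcal A}-r$. Then (PA) reads

$$
\dot w=-\mathcal F(w),\qquad \mathcal F(w)=(F(x),0)+\nabla_w\tfrac\beta2\|d\|^2 .
$$

Its equilibria $w^*$ are the states with $F(x^*)=0$ and $r^*=x^*_{\mathcal A}$. For any two states,

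$$
\langle \mathcal F(w)-\mathcal F(w'),w-w'\rangle\ge\beta\|d-d'\|^2-\mu\|x-x'\|^2. \tag{1}
$$

The anchor term is linear and symmetric, with norm at most $\alpha+\beta$. Hence $\mathcal M=\mathcal F+\mu\,\mathrm{Id}$ is monotone, and both $\mathcal F$ and $\mathcal M$ are $\Lambda$-Lipschitz with

$$\Lambda=L+\mu+(\alpha+\beta)^2/\beta .$$

### B. Connections to Other Dynamics

For $\mathcal A=\emptyset$, (PA) is gradient play, and for $\mathcal U=\emptyset$ it is Heavy Anchor. If $\ell=1$, two adjacent free players may face the costs $\pm Lx_1x_2$. They then cycle whatever the others do. We therefore assume $\ell\ge3$, allowing $\ell=\infty$, in Sections IV, V and VII.

## IV. A Circulation Inequality

The graph enters the convergence proofs only through the following lemma. For bipartite graphs it expresses the classical equipartition of energy between the two sides.

**Lemma 1.** Let $K=-K^T$ have blocks $K_{ij}=0$ unless $ij$ is an edge of $G$. Then for all $a,b$,

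$$
|\langle b,Ka\rangle|\le\|b_{\mathcal A}\|\|(Ka)_{\mathcal A}\|+\|a_{\mathcal A}\|\|(Kb)_{\mathcal A}\|+\tfrac3\ell\|K\|\|a_{\mathcal A}\|\|b_{\mathcal A}\|.
$$

*Proof.* Suppose first that $\ell<\infty$. Let $e_i$ and $o_i$ be the lengths of the shortest even and odd walks from $\mathcal U$ to $i$, clipped to the interval $[1,\ell-1]$. Set

$$\sigma_i=\frac{o_i-e_i}{\ell-2}\in[-1,1].$$

By the definition of $\ell$, $\sigma_i=1$ on $\mathcal U$ and $\sigma_i=-1$ on every neighbour of $\mathcal U$.

Let $\Pi=\mathrm{diag}\big(\tfrac{1-\sigma_i}2I_{n_i}\big)$ and $E=K-\Pi K-K\Pi$. Then $\|\Pi\|\le1$ and $E_{ij}=\tfrac12(\sigma_i+\sigma_j)K_{ij}$. Both $\Pi$ and $E$ vanish on the rows and columns of $\mathcal U$.

On an edge $ij$ we have $e_i-o_j\in\{-1,0,1\}$, so $e_i-o_j=\mathrm{Im}(\mathfrak j^{\,e_i}\mathfrak j^{-o_j})$. The matrix with blocks $(e_i-o_j)K_{ij}$ is therefore the imaginary part of $K$ multiplied on both sides by diagonal unitary matrices. Its norm is at most $\|K\|$. The same holds for the blocks $(o_i-e_j)K_{ij}$. Subtracting gives $\|E\|\le\|K\|/(\ell-2)\le3\|K\|/\ell$.

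If $\ell=\infty$, take $\sigma_i=1$, $-1$ or $0$ according as $i$ is reached from $\mathcal U$ by an even walk, an odd walk or no walk. Then $E=0$. In both cases the claim follows from

$$\langle b,Ka\rangle=\langle\Pi b,Ka\rangle-\langle\Pi a,Kb\rangle+\langle b,Ea\rangle.\qquad\blacksquare$$

The next lemma is the nonlinear version. Its left side is, in absolute value, twice the circulation of the affine interpolant of $\mathcal M$ around a triangle.

**Lemma 2.** Under Assumption 1, let $p_0,p_1,p_2$ be any states. Put

$$
a=p_1-p_0,\quad b=p_2-p_0,\quad f=\mathcal M(p_1)-\mathcal M(p_0),\quad h=\mathcal M(p_2)-\mathcal M(p_0),
$$

$$
\rho=\|a_{\mathcal A}\|+\|b_{\mathcal A}\|,\qquad g=\sum_{i<j}\langle\mathcal M(p_i)-\mathcal M(p_j),p_i-p_j\rangle .
$$

Then

$$
|\langle b,f\rangle-\langle a,h\rangle|\le50g+32\rho\sqrt{\Lambda g}+2\rho\big(\|f_{\mathcal A}\|+\|h_{\mathcal A}\|\big)+\tfrac{2L}\ell\rho^2 .
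$$

*Proof.* See the Appendix. $\blacksquare$

Now fix a solution of (PA), an equilibrium $w^*$ and a horizon $\Theta$. Define

$$
X=\|x-x^*\|_\Theta,\qquad V=\|\dot w\|_\Theta,
$$

$$
W^2=\tfrac12\|w(0)-w^*\|^2+\mu X^2,\qquad Z^2=\tfrac12\|\dot w(0)\|^2+\mu V^2,\qquad Y=\frac{Z+\alpha W}{\sqrt\beta}.
$$

**Lemma 3.** Under Assumption 1,

$$
\beta\|d\|_\Theta^2\le W^2,\qquad \beta\|\dot d\|_\Theta^2\le Z^2,\qquad \|\dot x_{\mathcal A}\|_\Theta\le Y,\qquad \max_{[0,\Theta]}\|\dot w\|^2\le2Z^2 .
$$

If $\mu=0$, then $\|w-w^*\|$ and $\|\dot w\|$ are nonincreasing.

*Proof.* By (1), any two solutions satisfy

$$\tfrac12\tfrac{d}{dt}\|w-w'\|^2+\beta\|d-d'\|^2\le\mu\|x-x'\|^2 .$$

Integrate this with $w'=w^*$. Then integrate it with $w'=w(\cdot+\tau)$, divide by $\tau^2$ and let $\tau\to0$. The bound on $\dot x_{\mathcal A}$ follows from $\dot x_{\mathcal A}=\dot d+\alpha d$. $\blacksquare$

Summing Lemma 2 over dyadic triangles inscribed in the trajectory bounds the speed of all players.

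**Proposition 1.** Under Assumption 1, for every $T$ with $1/\beta\le T\le\Theta/2$,

$$
V^2\le C\Big[\frac{X^2}{T^2}+\alpha W^2+T\Big(Z^2+\sqrt\Lambda\,YZ+\big(\mu+\tfrac L\ell\big)Y^2\Big)\Big]. \tag{2}
$$

*Proof.* See the Appendix. $\blacksquare$

## V. Convergence under Perfect Information

### A. Monotone Games

Let $\phi(t)=\max\{t^{-1/2},(\ell t)^{-1/3}\}$.

**Theorem 1.** Let Assumption 1 hold with $\mu=0$, and let $\ell\ge3$. For any $\alpha,\beta>0$, every solution of (PA) converges to an equilibrium. Moreover, for every equilibrium $w^*$,

$$
\|F(x(t))\|\le C_1\,\phi(t)\,\|w(0)-w^*\|,\qquad t\ge1,
$$

where $C_1$ depends only on $L,\alpha,\beta$.

*Proof.* In this proof $C$ may depend on $L,\alpha,\beta$. Let $D=\|w(0)-w^*\|>0$ and $v(t)=\|\dot w(t)\|$.

Apply (2) to the solution restarted at time $t$, with $\Theta=t$ and $T=1/\phi(t)$. Since $t^{1/3}\le T\le t^{1/2}$, this is allowed for $t\ge t_0=\max\{4,\beta^{-3}\}$. Lemma 3 gives

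$$
V^2\ge t\,v(2t)^2,\quad X^2\le tD^2,\quad W\le D,\quad Z\le v(t)\le\Lambda D,\quad Y\le CD .
$$

Writing $\phi=\phi(t)$, and using $1/t\le\phi^2$ and $1/(\ell t)\le\phi^3$, we obtain

$$
v(2t)^2\le C\Big[D^2\phi^2+\frac{D^2}t+\frac{Dv(t)}{t\phi}+\frac{D^2}{\ell t\phi}\Big]\le C\big[D^2\phi^2+D\phi\,v(t)\big].
$$

Let $u=v/(D\phi)$. As $\phi(2t)\ge\phi(t)/\sqrt2$, we have $u(2t)^2\le C(1+u(t))$ for $t\ge t_0$. Also $u\le\Lambda\sqrt{2t_0}$ on $[1,2t_0]$. By induction, $u$ is bounded by any $B\ge\Lambda\sqrt{2t_0}$ with $B^2\ge C(1+B)$. The rate follows because $\|F(x)\|\le(1+\sqrt{\beta/\alpha})\|\dot w\|$.

Finally, $w$ is bounded and $\mathcal F(w(t))\to0$, so some equilibrium is a cluster point. The distance to that equilibrium is nonincreasing, and hence tends to zero. $\blacksquare$

### B. Hypomonotone Games

Let $\nu=\min\{\kappa^{-1/3},(\ell/\kappa)^{1/2}\}$.

**Theorem 2.** There is a universal $c_0>0$ with the following property. Let Assumptions 1 and 2 hold, with $\ell\ge3$ and $\mu R\le c_0\nu$. Take $\alpha=1/R$ and $\beta=1/(\nu R)$. Then the unique equilibrium of (PA) is globally exponentially stable.

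*Proof.* Rescale time so that $R=\alpha=1$ and $L=\kappa$, and take $c_0\le1$. Then

$$1\le\beta\le\kappa,\qquad \Lambda\le6\kappa,\qquad \kappa\le\beta^3,\qquad \kappa/\ell\le\beta^2 .$$

Put $Q^2=W^2+Z^2$, so that $Y^2\le2Q^2/\beta$. For $1\le T\le\Theta/2$, (2) becomes

$$
V^2\le C\big(X^2/T^2+T\beta Q^2\big).
$$

Assumption 2 and Lemma 3 give

$$X\le\|F(x)\|_\Theta\le V+\beta\|d\|_\Theta\le V+\sqrt\beta\,W .$$

Fix $T$ to be a large universal constant. For every $\Theta\ge2T$, these two bounds yield

$$
X^2+V^2\le C\beta Q^2\le C\beta\Big[(1+\Lambda^2)\|w(0)-w^*\|^2+\mu(X^2+V^2)\Big].
$$

Since $\beta\mu\le c_0$, the last term can be absorbed when $c_0$ is small.

Now use $r-r^*=(x-x^*)_{\mathcal A}-d$ and Lemma 3, and let $\Theta\to\infty$. By time invariance, there is $B=B(\kappa)$ such that

$$
S(t):=\int_t^\infty\|w-w^*\|^2\le B\|w(t)-w^*\|^2 .
$$

Hence $\dot S\le-S/B$. Lipschitz continuity gives $\|w(t+s)-w^*\|\ge e^{-\Lambda s}\|w(t)-w^*\|$, so $\|w(t)-w^*\|^2\le2\Lambda S(t)$. This proves exponential stability. $\blacksquare$

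## VI. Convergence under Partial Information

As in [1], let agent $i$ hold an estimate $\mathbf x^i$ of the whole action profile. The agents exchange estimates over a connected undirected graph, with weights $a_{ij}$ and algebraic connectivity $\lambda_2$. Let $\mathcal R_i$ select the $i$th block of a profile. Suppose that only agent 1 has an anchor, and that it applies the anchor to its entire estimate:

$$
\begin{aligned}
\dot{\mathbf x}^i&=-\mathcal R_i^T\nabla_{x_i}J_i(\mathbf x^i)-\delta_{i1}\beta(\mathbf x^1-r)-c\sum_ja_{ij}(\mathbf x^i-\mathbf x^j),\\
\dot r&=\tfrac\alpha N(\mathbf x^1-r).
\end{aligned}\tag{3}
$$

We use one result of [1, Lemmas 5 and 6]. Under Assumptions 1 and 2 with $\mu R<1$, there are $\alpha,\beta$ for which the fully anchored dynamics converge globally. The Lyapunov inequality proved there gives global exponential stability. The rest is a standard strong-coupling argument, cf. [14].

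**Theorem 3.** Let Assumptions 1 and 2 hold with $\mu R<1$, for any interaction graph, and choose $\alpha,\beta$ as above. For all large $c$, the equilibrium $\mathbf x^1=\dots=\mathbf x^N=r=x^*$ of (3) is globally exponentially stable.

*Proof.* Let $\bar x$ be the average estimate. Put $\xi=(\bar x-x^*,r-x^*)$ and $\mathbf x^\perp=\mathrm{col}(\mathbf x^i-\bar x)$. Then $\dot\xi$ equals $1/N$ times the fully anchored vector field, plus an error $O(\|\mathbf x^\perp\|)$ that does not depend on $c$.

Let $\Phi_s$ be the flow without this error. Choose $s_1$ such that $\|\Phi_{s_1}(\xi)\|\le\|\xi\|/2$ for all $\xi$. The function $S(\xi)=\int_0^{s_1}\|\Phi_s(\xi)\|\,ds$ is globally Lipschitz and comparable to $\|\xi\|$. For some $B$ independent of $c$, almost everywhere along (3),

$$
\dot S\le-\tfrac12\|\xi\|+B\|\mathbf x^\perp\|,\qquad \tfrac d{dt}\|\mathbf x^\perp\|\le-(c\lambda_2-B)\|\mathbf x^\perp\|+B\|\xi\| .
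$$

So $S+\|\mathbf x^\perp\|/(4B)$ decays exponentially once $c\lambda_2>B+4B^2$. $\blacksquare$

## VII. Quadratic Games

We now show that Theorems 1 and 2 are sharp on every graph, already for quadratic games.

Identify $\mathbb R^2$ with $\mathbb C$, and give each complex coordinate to a player. Call a complex matrix $A$ *admissible* if its diagonal is real and nonnegative, and its off-diagonal entries vanish unless the two owners are adjacent. Then $F(x)=Ax$ is the pseudo-gradient of a game on $G$ with convex own costs. In terms of the player blocks of $A$,

$$J_i=\tfrac12\langle x_i,A_{ii}x_i\rangle+\sum_{j\ne i}\langle x_i,A_{ij}x_j\rangle .$$

Players who receive no coordinate get a scalar action and the cost $\tfrac L2x_i^2$, and start at rest.

Let $H(\lambda)=\lambda+\beta\lambda/(\lambda+\alpha)$. Put $H_k=H(\lambda)$ on anchored coordinates and $H_k=\lambda$ on free ones. Call $\lambda\ne-\alpha$ a *mode* of $A$ if $Az=-\mathrm{diag}(H_k)z$ for some $z\ne0$. In that case (PA) has the solution

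$$
x(t)=e^{\lambda t}z,\qquad r(t)=\tfrac\alpha{\lambda+\alpha}\,x_{\mathcal A}(t). \tag{4}
$$

For $\omega>0$, the number $H(\mathfrak j\omega)$ has positive real and imaginary parts, and $\omega\le|H(\mathfrak j\omega)|\le\omega+\beta$.

The next lemma builds an oscillation of amplitude $1$ at the two free ends of an odd walk and amplitude $\epsilon$ in between.

**Lemma 4.** Let $3\le\ell<\infty$, $0<\epsilon\le1$, $\lambda\ne-\alpha$ and $H=H(\lambda)$. Suppose that

$$m:=2\,\mathrm{Re}\,\lambda+(\ell-1)\epsilon^2\,\mathrm{Re}\,H\ge0 .$$

Then $\lambda$ is a mode of an admissible, $m$-hypomonotone matrix $A$ with

$$\|A\|\le(4m+2|\lambda|)\epsilon^{-2}+2|H| .$$

If also $\lambda=12\mathfrak j$ and $\ell\epsilon^2|H|\le1$, then $\|A^{-1}\|\le1$.

*Proof.* See the Appendix. $\blacksquare$

### A. Monotone Games

**Theorem 4.** Let $G$ have an edge, and let $\ell\ge3$. There is $c_1>0$, depending only on $L,\alpha,\beta$, with the following property. For every $t\ge1$, some monotone quadratic game satisfying Assumption 1 has a nonconstant solution of (PA) with

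$$\|F(x(t))\|\ge c_1\phi(t)\|w(0)-w^*\| .$$

*Proof.* Constants may depend on $L,\alpha,\beta$. We use (4) with $w^*=0$ and $|\lambda|\le\alpha/2$, so that $\|w(0)\|\le C\|z\|$.

First place $A=k\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ on an edge. Its modes solve $H_1H_2=-k^2$. Near zero, $H_1H_2=(\lambda\psi(\lambda))^2$ with $\psi$ analytic and $\psi(0)>0$. Hence there is a mode $\lambda=\mathfrak jk/\psi(0)+O(k^2)$. Take $k$ to be a small multiple of $t^{-1/2}$. Then

$$\|F(x(t))\|=k\,e^{t\,\mathrm{Re}\,\lambda}\|z\|\ge t^{-1/2}\|z\|/C .$$

For any fixed $C_2$, this settles the range $t\le C_2\ell^2$, where $(\ell t)^{-1/3}\le C_2^{1/6}t^{-1/2}$.

Now let $t>C_2\ell^2$. Take $\lambda=-1/t+\mathfrak j\omega$ with $\omega=c_2(\ell t)^{-1/3}$. Choose $c_2$ small and then $C_2$ large, so that $\omega$ is small and $t\omega^2\ge c_2^2C_2^{1/3}$ is large. The expansion

$$H(\lambda)=(1+\beta/\alpha)\lambda-\beta\lambda^2/\alpha^2+O(|\lambda|^3)$$

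shows that $\mathrm{Re}\,H$ lies between $\beta\omega^2/(2\alpha^2)$ and $2\beta\omega^2/\alpha^2$.

Set $\epsilon^2=2/((\ell-1)\,t\,\mathrm{Re}\,H)\le1$, so that $m=0$. Lemma 4 gives a monotone $A$ with

$$\|A\|\le C(\ell t\omega^3+\omega)\le C(c_2^3+c_2)\le L .$$

Since $|H_k|\ge|\lambda|\ge\omega$, we obtain $\|F(x(t))\|\ge e^{-1}\omega\|z\|$. $\blacksquare$

**Remark 1.** For any fixed step size $s>0$, the last mode satisfies $|1+s\lambda|^2\ge1-2s/t+s^2\omega^2>1$ when $t$ is large. So if $\ell<\infty$, the forward Euler scheme for (PA) diverges in some $L$-Lipschitz monotone game, whatever $\alpha,\beta,s$ are. With every player anchored, the same family of schemes contains optimistic gradient play [1].

### B. Hypomonotone Games

**Theorem 5.** Let $\ell\ge3$, and let some free player have a neighbour. Suppose that $\mu R\ge32\nu$. Then for every $\alpha,\beta>0$ there is a quadratic game satisfying Assumptions 1 and 2 in which (PA) has a nonconvergent solution.

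*Proof.* Normalize $R=1$ and $L=\kappa$. Fix an edge between an anchored player and a free player.

If $\mu\ge1$, place $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ on this edge. The mode equation $\lambda H(\lambda)=1$ then has a positive root. So assume $\mu<1$, and put $M=16/\mu$. Note that $\mu\ge32\kappa^{-1/2}$.

*Case 1: $\beta\ge M$.* Give the first two coordinates to the anchored player and the third to the free player, and let

$$
A=\begin{pmatrix}0&0&-2\\0&M&-4\\2&-4&0\end{pmatrix}.
$$

Its symmetric part is at least $-(16/M)I=-\mu I$, and $\|A\|\le M+6\le\kappa$. The solution of $Ay=f$ is

$$y_3=-f_1/2,\qquad y_2=(f_2-2f_1)/M,\qquad y_1=f_3/2+2y_2 .$$

Therefore $\|A^{-1}\|\le\tfrac12+\tfrac5M\le1$.

With $a=\alpha+\beta$, the mode equation multiplied by $(\lambda+\alpha)^2$ is

$$
\big[\lambda^2(\lambda+a)+4(\lambda+\alpha)\big]\big[M(\lambda+\alpha)+\lambda(\lambda+a)\big]-16\lambda(\lambda+a)(\lambda+\alpha)=0 .
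$$

This polynomial is real and monic, and its linear coefficient $\alpha(8M-12a)$ is negative. It therefore has a root with positive real part.

*Case 2: $\beta<M$ and $\mu\ge32\kappa^{-1/3}$.* Let $H=H(2\mathfrak j)$ and $p=4/\mu$. Give the first coordinate to the anchored player and the second to the free player, and let

$$
A=\begin{pmatrix}\kappa/2&b\\b&p\end{pmatrix},\qquad b^2=(\kappa/2+H)(p+2\mathfrak j).
$$

By construction, $2\mathfrak j$ is a mode. Since $|H|\le18/\mu$ and $|p+2\mathfrak j|\le p+\mu/2$,

$$
|b|^2\le\tfrac\kappa2\big(p+\tfrac\mu2\big)+\frac{81}{\mu^2}\le\tfrac\kappa2(p+\mu).
$$

Hence $A$ is $\mu$-hypomonotone. As $p+\mu\le\kappa/2$, we also have $\|A\|\le\kappa$. Finally $|\det A|\ge\mathrm{Im}\,b^2\ge\kappa$, so $\|A^{-1}\|=\|A\|/|\det A|\le1$.

*Case 3: $\beta<M$ and $\mu\ge32(\ell/\kappa)^{1/2}$.* Use Lemma 4 with $\lambda=12\mathfrak j$ and $\epsilon^2=32/\kappa$. Here $\ell\epsilon^2\le\mu^2/32$ and $|H|\le28/\mu$, so $m\le\ell\epsilon^2|H|\le\mu<1$. The resulting matrix is $\mu$-hypomonotone, with $\|A\|\le30\epsilon^{-2}\le\kappa$ and $\|A^{-1}\|\le1$. It has the undamped mode $12\mathfrak j$. $\blacksquare$

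## VIII. Examples

*Two players.* One anchor gives $\ell=\infty$. It achieves the rate $t^{-1/2}$ in every Lipschitz monotone game, whether or not the game is zero-sum. The tolerable $\mu R$, however, falls from $1$ to order $\kappa^{-1/3}$.

*A path $1-2-3-4$.* Anchoring players $2$ and $4$ gives the rate $t^{-1/2}$. Anchoring the two central players gives only $t^{-1/3}$.

*A ring with one free player.* If $N$ is even, the rate is $t^{-1/2}$. If $N$ is odd, then $\ell=N$, and the rate changes to $(Nt)^{-1/3}$ at times of order $N^2$.

*A complete graph with $N\ge3$.* At most one player may be free. With one free player, the rate is $t^{-1/3}$ and the tolerable $\mu R$ has order $\kappa^{-1/2}$.

## IX. Conclusion

Heavy Anchor converges in all Lipschitz monotone games on a graph exactly when the anchored players form a vertex cover. The shortest odd walk between free players then fixes, up to constants, both the worst-case rate and the hypomonotonicity margin. Sufficiently strong exchange of estimates lets a single anchor recover the full margin. Constrained action sets, and convergence of an explicit discretization when $\ell=\infty$, are left open.

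## References

[1] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information," arXiv:2104.11096, 2021.

[2] N. Golowich, S. Pattathil and C. Daskalakis, "Tight last-iterate convergence rates for no-regret learning in multi-player games," *NeurIPS*, 2020.

[3] Y. Cai, A. Oikonomou and W. Zheng, "Finite-time last-iterate convergence for learning in multi-player games," *NeurIPS*, 2022.

[4] E. Gorbunov, A. Taylor and G. Gidel, "Last-iterate convergence of optimistic gradient method for monotone variational inequalities," *NeurIPS*, 2022.

[5] Y. Cai and W. Zheng, "Doubly optimal no-regret learning in monotone games," arXiv:2301.13120, 2023.

[6] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vision*, 2011.

[7] E. Y. Hamedani and N. S. Aybat, "A primal-dual algorithm with line search for general convex-concave saddle point problems," *SIAM J. Optim.*, 2021.

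[8] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, *IEEE Trans. Automat. Control*, 2021.

[9] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," *American Control Conference*, 2021.

[10] F. Koerts, M. Bürger, A. van der Schaft and C. De Persis, "Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems," *SIAM J. Control Optim.*, 2017.

[11] F. Alabau, P. Cannarsa and V. Komornik, "Indirect internal stabilization of weakly coupled evolution equations," *J. Evol. Equ.*, 2002.

[12] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled learning dynamics and Nash equilibrium," arXiv:2506.10874, 2025.

[13] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, "ε-enlargements of maximal monotone operators: Theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999.

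[14] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, 2020.

## Appendix

### Proof of Lemma 2

Mollify all the costs with the same kernel. This preserves the interaction graph and the constants $L$ and $\mu$, and the claim passes to the limit. So assume that the costs are smooth.

The diagonal blocks of the Jacobian of $F$ are Hessians, and the anchor term is a gradient. Hence the skew part of the Jacobian of $\mathcal M$ is $K\oplus0$, with $K$ as in Lemma 1 and $\|K\|\le L$. The same holds for any average of these Jacobians.

Write $\mathcal M_i=\mathcal M(p_i)$ and $g_{ij}=\langle\mathcal M_i-\mathcal M_j,p_i-p_j\rangle\ge0$. For convex weights $\theta_0,\theta_1,\theta_2$, set

$$
p=\sum\theta_ip_i,\quad \bar{\mathcal M}=\sum\theta_i\mathcal M_i,\quad e=\mathcal M(p)-\bar{\mathcal M},\quad \gamma=\sum_{i<j}\theta_i\theta_jg_{ij}\in[0,g/4].
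$$

We use the identity behind the transportation formula of [13]. For every $y$,

$$
\sum_i\theta_i\langle\mathcal M(y)-\mathcal M_i,y-p_i\rangle=\langle\mathcal M(y)-\bar{\mathcal M},y-p\rangle+\gamma . \tag{5}
$$

Every term on the left is nonnegative. At $y=p-e/(2\Lambda)$, the inner product on the right is at most $-\|e\|^2/(4\Lambda)$. Therefore

$$\|e\|\le\sqrt{\Lambda g}. \tag{6}$$

Now restrict to the square $\theta_1,\theta_2\in[\tfrac15,\tfrac25]$, where all three weights are at least $\tfrac15$. Taking $y=p$ and $y=p_i$ in (5) gives, respectively,

$$
\langle\mathcal M(p)-\mathcal M_i,p-p_i\rangle\in[0,\tfrac54g],\qquad \langle\bar{\mathcal M}-\mathcal M_i,p-p_i\rangle\in[-\tfrac14g,g].
$$

Thus $\langle e,p-p_i\rangle\in[-g,\tfrac32g]$ for each $i$. Subtracting two of these quantities yields

$$|\langle e,a\rangle|\le\tfrac52g,\qquad|\langle e,b\rangle|\le\tfrac52g. \tag{7}$$

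Let $\bar A$ be the average of the Jacobian of $\mathcal M$ at $p$ over the square. Let $\bar S$ and $\bar K$ be its symmetric and skew parts. With $\theta_0=1-\theta_1-\theta_2$, the averages of $\partial e/\partial\theta_1$ and $\partial e/\partial\theta_2$ are $\bar Aa-f$ and $\bar Ab-h$.

Each of these two vectors is $5$ times an average of differences of $e$ on opposite sides of the square. By (6), both have norm at most $10\sqrt{\Lambda g}$. By (7), their inner products with $a$ and with $b$ are at most $25g$ in absolute value. In particular,

$$
\big|\langle b,f\rangle-\langle a,h\rangle-2\langle b,\bar Ka\rangle\big|\le50g,\qquad \langle a,\bar Sa\rangle\le26g,\qquad\langle b,\bar Sb\rangle\le26g .
$$

Since $0\preceq\bar S\preceq\Lambda I$, both $\|\bar Sa\|^2$ and $\|\bar Sb\|^2$ are at most $26\Lambda g$. It follows that

$$\|\bar Ka-f\|\le16\sqrt{\Lambda g},\qquad\|\bar Kb-h\|\le16\sqrt{\Lambda g}.$$

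Applying Lemma 1 to $\langle b,\bar Ka\rangle$ completes the proof. $\blacksquare$

### Proof of Proposition 1

Define

$$
\Gamma_\tau(t)=\langle\Delta_\tau w(t),\dot w(t)+\dot w(t+\tau)\rangle,\qquad \Omega_\tau(t)=\Gamma_\tau(t)+\Gamma_\tau(t+\tau)-\Gamma_{2\tau}(t).
$$

We repeatedly use the bound $\|\Delta_\tau y\|_{\Theta-\tau}\le\tau\|\dot y\|_\Theta$.

*(i) One scale.* In Lemma 2 take $p_1=w(t)$, $p_0=w(t+\tau)$ and $p_2=w(t+2\tau)$. Expanding, with $\mathcal M(w)=-\dot w+\mu w$, gives $\Omega_\tau(t)=\langle b,f\rangle-\langle a,h\rangle$.

The monotonicity gap of $\mathcal M$ between $w(t)$ and $w(t+\tau)$ is the nonnegative quantity

$$-\tfrac12\tfrac d{dt}\|\Delta_\tau w\|^2+\mu\|\Delta_\tau w\|^2 .$$

By Lemma 3, its integral over $[0,\Theta-\tau]$ is at most $\tau^2Z^2+\mu\tau^2V^2\le2\tau^2Z^2$. Consequently

$$\int_0^{\Theta-2\tau}g\le12\tau^2Z^2 .$$

Lemma 3 also gives $\|\rho\|_{\Theta-2\tau}\le2\tau Y$. Since $\Delta_\tau\dot x_{\mathcal A}=\Delta_\tau\dot d+\alpha\Delta_\tau d$, both $\|f_{\mathcal A}\|_{\Theta-2\tau}$ and $\|h_{\mathcal A}\|_{\Theta-2\tau}$ are at most

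$$(2+\alpha\tau)Z/\sqrt\beta+\mu\tau Y .$$

Put $B=Z^2+\sqrt\Lambda\,YZ+(\mu+L/\ell)Y^2$, and note that $\alpha/\sqrt\beta\le\sqrt\Lambda$. Lemma 2 and the Cauchy–Schwarz inequality yield

$$
\frac1\tau\int_0^{\Theta-2\tau}|\Omega_\tau|\le C\Big(\tau B+\frac{YZ}{\sqrt\beta}\Big). \tag{8}
$$

*(ii) The finest scale.* Let $J$ be the least integer such that $\tau_0=2^{-J}T\le1/(4\Lambda)$, and let $\tau_j=2^j\tau_0$. Since $\Lambda T\ge\beta T\ge1$,

$$
J\le\log_2(8\Lambda T)\le C\sqrt{\Lambda T}\le CT\sqrt{\Lambda\beta}. \tag{9}
$$

For $0\le s\le\tau_0$, Grönwall's inequality gives

$$\|\dot w(t+s)-\dot w(t)\|\le(e^{1/4}-1)\|\dot w(t)\|\le0.3\|\dot w(t)\| .$$

Therefore

$$\Gamma_{\tau_0}(t)\ge2\tau_0(1-0.3-0.15-0.045)\|\dot w(t)\|^2\ge\tau_0\|\dot w(t)\|^2 .$$

*(iii) The coarsest scale.* Bounding the $x$ and $r$ components separately,

$$
\frac1T\int_0^{\Theta-T}\Gamma_T\le\frac{4XV}T+\frac{2\beta}\alpha\|\dot r\|_\Theta^2\le\frac{4XV}T+2\alpha W^2 .
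$$

*(iv) Summation.* Repeated bisection of $[t,t+T]$ gives

$$
\sum_{k=0}^{2^J-1}\Gamma_{\tau_0}(t+k\tau_0)=\Gamma_T(t)+\sum_{j=0}^{J-1}\ \sum_{k=0}^{T/(2\tau_j)-1}\Omega_{\tau_j}(t+2k\tau_j).
$$

Integrate over $t\in[0,\Theta-T]$ and divide by $T$. By (ii), the left side is then at least $\int_T^{\Theta-T}\|\dot w\|^2$. By Lemma 3, this is at least $V^2-4TZ^2$. By (8) and (9), the double sum contributes at most $C(TB+JYZ/\sqrt\beta)\le CTB$. Together with (iii),

$$V^2\le\frac{4XV}T+2\alpha W^2+CTB .$$

Young's inequality gives (2). $\blacksquare$

### Proof of Lemma 4

Take a shortest odd walk between free players. For $k=0,\dots,\ell$, give coordinate $k$ to its $k$th vertex. A vertex visited more than once receives a separate coordinate for each visit. Coordinates $0$ and $\ell$ are free, and the others are anchored.

Define $q_0=m-\lambda$ and $q_k=\bar q_{k-1}-\epsilon^2H$ for $1\le k<\ell$. Then

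$$
\mathrm{Re}\,q_k=m-\mathrm{Re}\,\lambda-k\epsilon^2\,\mathrm{Re}\,H,\qquad
\mathrm{Im}\,q_k=\begin{cases}-\mathrm{Im}\,\lambda,&k\text{ even},\\ \mathrm{Im}\,\lambda-\epsilon^2\,\mathrm{Im}\,H,&k\text{ odd}.\end{cases}
$$

Because $\ell$ is odd, $q_{\ell-1}=\bar\lambda$. The real parts are affine in $k$, so $|q_k|\le m+|\lambda|+\epsilon^2|H|$.

Form the tridiagonal matrix with zero diagonal, entries $q_k$ at $(k,k+1)$ and entries $-\bar q_k$ at $(k+1,k)$. Add $m\begin{pmatrix}0&-1\\-1&1\end{pmatrix}$ to its leading block, and call the result $\hat A$. Then

$$
\hat A\mathbf 1=-(\lambda,\epsilon^2H,\dots,\epsilon^2H,\lambda)^T,\qquad \mathrm{Re}\,y^*\hat Ay=m|y_1-y_0|^2-m|y_0|^2 .
$$

Let $z=(1,\epsilon,\dots,\epsilon,1)^T$ and $A=\mathrm{diag}(z)^{-1}\hat A\,\mathrm{diag}(z)^{-1}$. This matrix is admissible. The first identity shows that $\lambda$ is a mode with vector $z$. The second shows that $A$ is $m$-hypomonotone, since $z_0=1$. The norm bound follows from $\|A\|\le\epsilon^{-2}(2\max_k|q_k|+2m)$.

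Now let $\lambda=12\mathfrak j$ and $\ell\epsilon^2|H|\le1$. Then $m\le1$ and $\|z\|^2\le3$. We solve $\hat Ay=f$ for a standard basis vector $f$. Rows $0,2,\dots,\ell-1$ successively determine $y_1,y_3,\dots,y_\ell$. Rows $\ell,\ell-2,\dots,1$ then determine $y_{\ell-1},y_{\ell-3},\dots,y_0$.

Every pivot has modulus at least $12$. Each step multiplies the previous unknown by a factor of modulus at most $|q_k|/|q_{k'}|$, where $k$ is odd and $k'=k\pm1$. We have $|\mathrm{Im}\,q_k|\le12=|\mathrm{Im}\,q_{k'}|$, and the real parts differ by $\epsilon^2\,\mathrm{Re}\,H$. So this ratio is at most $1+\epsilon^2\,\mathrm{Re}\,H/12$, and any product of successive factors is at most $e^{m/12}\le2$.

Thus $|y_k|\le1/6$ for $k\ge1$. Row 1 contains the additional term $my_1$, which gives $|y_0|\le1/6+m|y_1|/12\le1/3$. All entries of $\hat A^{-1}$ therefore have modulus at most $1/3$. Bounding $A^{-1}=\mathrm{diag}(z)\hat A^{-1}\mathrm{diag}(z)$ by its Frobenius norm, we obtain $\|A^{-1}\|\le\|z\|^2/3\le1$. $\blacksquare$
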